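# Approximating the Most Faithful Feature Ranking for Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The metric PGI² measures the faithfulness of a feature ranking and can be evaluated exactly on tree ensembles under independent feature perturbations. We ask how well it can be *maximized* in polynomial time, and show that the answer depends on the depth of the trees. Depth one admits an approximation scheme. Depth two admits a randomized constant-factor approximation, but any factor below $\pi^2/4$ is NP-hard. From depth three on, every constant factor is NP-hard. The hardness results hold for Gaussian perturbations.

We also determine the worst-case approximation ratio of the greedy ranking that was proposed together with the metric. For $d$ features, it is $\Theta(d^{2/3})$ at depth one, $\Theta(d^4)$ at depth two, and unbounded from depth three on.

## 1 Introduction

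A prediction of a complex model is often explained by ranking the input features by importance. Different attribution methods give different rankings, so one needs a way to compare them. Perturbation-based faithfulness metrics do this by adding noise to the top-ranked features and recording how much the prediction moves. The metric PGI of the OpenXAI benchmark (Agarwal et al. 2022) is an example.

Gajewski et al. (2025) introduced a squared variant of PGI. Let $f:\mathbb R^d\to\mathbb R$ be a model and $x$ an input. Let $x^S$ be $x$ with independent noise added to the features in $S$. For a ranking $\pi$ whose top $k$ features are $\pi[1..k]$, they define

$$
\mathrm{PG}^2(x,S)=\mathbb E\big[(f(x^S)-f(x))^2\big],\qquad
\mathrm{PGI}^2(x,\pi)=\frac1d\sum_{k=1}^d \mathrm{PG}^2(x,\pi[1..k]).
$$

They showed that for a tree ensemble with $n$ nodes, $\mathrm{PG}^2$ can be computed exactly in $O(n^2)$ time. Noting that the best ranking is difficult to find, they proposed a *greedy* one, which repeatedly appends the feature that maximizes $\mathrm{PG}^2$ of the current prefix. They evaluated it experimentally.

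Related metrics have been used as objectives elsewhere. Zhou and Shah (2023) optimize them by beam search. Edin et al. (2024) use exhaustive or beam search to find the best attainable score, which they need for normalization. For signed insertion and deletion tests, Hama, Mase and Owen (2023) show that sorting is optimal on additive models, and that the Shapley ordering can fail when there are interactions. Li, Yu and Low (2026) rank the features of tree models by gradient ascent, and Møller, Ibragimov and Igel (2026) optimize the areas under insertion and deletion curves. General guarantees for greedy orderings (e.g., Martínez Mori and Samaranayake 2022) assume a monotone submodular set function, and $\mathrm{PG}^2$ is neither monotone nor submodular.

This leaves a basic question, which to our knowledge has not been studied. For which tree models can one efficiently find a ranking that is *provably* almost as faithful as the best one, and is the greedy ranking such a ranking?

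### 1.1 Our Contribution

We answer both parts for every depth. The upper bounds in the table hold for arbitrary independent perturbations. The lower bounds already hold for standard Gaussian ones.

| Depth | Polynomial-time ratio | NP-hard ratio | Worst-case ratio of greedy |
|---|---|---|---|
| 1 | $1+\varepsilon$ | – | $\Theta(d^{2/3})$ |
| 2 | $378$ (randomized) | below $\pi^2/4$ | $\Theta(d^4)$ |
| $\ge3$ | – | every constant | unbounded for each $d\ge4$ |

**Approximating the Best Ranking.** The main algorithmic result is the one for depth two. There, $\mathrm{PG}^2$ is a polynomial of degree *four* in the indicator vector of $S$, so semidefinite rounding does not apply to it directly. We use the independence of the noise to reduce its maximization to two quadratic problems. The mean of the gap is handled by a Grothendieck-type inequality, in the spirit of Alon and Naor (2006). The variance is handled by the rounding of Nesterov (1998), after a decoupling step.

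The upper bounds only use the number of distinct features on a root-leaf path. Hence they also cover tree-based additive models and models with pairwise interactions (Lou et al. 2013), whatever their depth.

**The Greedy Ranking.** The greedy ranking can lose a polynomial factor even on stumps. The matching $O(d^{2/3})$ upper bound rests on a property of the greedy process: it can keep cancelling positive effects against negative ones only by collecting a large variance. From depth two on, its worst-case guarantee is weaker than that of a uniformly random ranking.

All our results are worst-case statements, and we report no experiments.

## 2 Preliminaries

**Tree Models.** An internal node of a tree tests whether $x_i<t$ for some feature $i$ and threshold $t$. A leaf holds a value. An ensemble $f$ is a sum of trees, and it has *depth* $D$ if every root-leaf path has at most $D$ tests. In particular, a multiple of a product of $D$ threshold indicators is a tree of depth $D$.

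**Perturbations.** Let $\delta_1,\dots,\delta_d$ be independent. We put $x^S_i=x_i+\delta_i$ for $i\in S$, and $x^S_i=x_i$ otherwise. The noise matters only through the probabilities $\Pr[x_i+\delta_i<t]$ at the thresholds of $f$. Our algorithms receive these probabilities and the leaf values as rational numbers.

For fixed $f$ and $x$, write

$$
G(S)=f(x^S)-f(x),\qquad v(S)=\mathrm{PG}^2(x,S)=\|G(S)\|^2,
$$

where $\|Y\|^2=\mathbb E[Y^2]$. Let $\mathrm{OPT}=\max_\pi\mathrm{PGI}^2(x,\pi)$. Clearly $\mathrm{OPT}\le\max_S v(S)$. A ranking has *ratio* $\rho$ if its score is at least $\mathrm{OPT}/\rho$. We identify a set $S$ with its indicator vector $z\in\{0,1\}^d$.

**The Gap as a Polynomial.** A leaf is reached when at most $D$ features fall into certain intervals $I_i$. Its indicator at $x^S$ is therefore a product of at most $D$ factors

$$
[x_i\in I_i]+z_i\big([x_i+\delta_i\in I_i]-[x_i\in I_i]\big).
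$$

Expanding the products gives the anchored decomposition (cf. Hama, Mase and Owen 2023)

$$
G(S)=\sum_{T\subseteq S,\ 1\le|T|\le D} g_T, \tag{1}
$$

where $g_T$ depends only on $(\delta_i)_{i\in T}$. For constant $D$, each $g_T$ is a step function that can be tabulated in polynomial time.

Thus $v$ is a multilinear polynomial in $z$ of degree at most $2D$, with computable coefficients. Let $V$ be the same polynomial on $[0,1]^d$. Then $V(z)$ is the expectation of $v(S)$ when each $i$ is put in $S$ independently with probability $z_i$ (Owen 1972).

**From Sets to Rankings.** Let $P\subseteq P'$ and $r=|P'\setminus P|$. Add the elements of $P'\setminus P$ to $P$ in a uniformly random order, obtaining sets $P=P_0,\dots,P_r=P'$. Since $\int_0^1\binom rk t^k(1-t)^{r-k}dt=1/(r+1)$, we have

$$
\sum_{k=0}^r\mathbb E[v(P_k)]=(r+1)\int_0^1V\big((1-t)P+tP'\big)\,dt. \tag{2}
$$

**Lemma 1.** *Let $f$ have depth at most two. Given $S$, one can compute in polynomial time a ranking $\pi$ with*
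$$
\mathrm{PGI}^2(x,\pi)\ge\max\Big\{\frac1{18},\frac{d-7}{9d}\Big\}\,v(S).
$$

*Proof.* The integrand in (2) is a polynomial of degree at most four that is nonnegative on $[0,1]$. The three-point Radau quadrature rule is exact for this degree. Its nodes are $(4\pm\sqrt6)/10$ and $1$, with weights $(16\pm\sqrt6)/36$ and $1/9$. So the integral is at least $v(P')/9$ and, by symmetry, at least $v(P)/9$.

Rank $S$ first and $[d]\setminus S$ second, each in random order. Apply (2) to the pairs $(\emptyset,S)$ and $(S,[d])$. The prefix $S$ is counted twice and $v(\emptyset)=0$, so

$$
d\cdot\mathbb E[\mathrm{PGI}^2(x,\pi)]\ge\frac{d+2}{9}v(S)-v(S).
$$

Formula (2) also gives the conditional expectation after any prefix has been fixed. Hence we can fix the positions one by one without decreasing the expectation. The resulting ranking satisfies the displayed bound. It also satisfies $d\cdot\mathrm{PGI}^2(x,\pi)\ge v(S)$, because $S$ is a prefix. The average of these two bounds gives the constant $1/18$. ∎

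## 3 Ranking Features for Depth-One Ensembles

For $D=1$, let $\mu_i$ and $s_i$ be the mean and the variance of $g_i$. By (1) and independence,

$$
v(S)=\Big(\sum_{i\in S}\mu_i\Big)^2+\sum_{i\in S}s_i. \tag{3}
$$

For a ranking $\pi$, let $C_k$ and $W_k$ be the sums of $\mu_i$ and of $s_i$ over $\pi[1..k]$. Put $B=\sum_i|\mu_i|$. Either the positive or the negative means have total absolute value at least $B/2$. By Lemma 1,

$$
B^2\le4\max_Sv(S)\le72\,\mathrm{OPT}.
$$

We use the standard device of replacing a square by a tangent. For $\lambda\in\mathbb R^d$, let

$$
F(\pi,\lambda)=\frac1d\sum_{k}\big(2\lambda_kC_k-\lambda_k^2+W_k\big)
=\mathrm{PGI}^2(x,\pi)-\frac1d\sum_k(C_k-\lambda_k)^2. \tag{4}
$$

For fixed $\lambda$, maximizing $F$ over $\pi$ is an assignment problem: placing feature $i$ at position $j$ earns $2\mu_i\sum_{k\ge j}\lambda_k+(d-j+1)s_i$. Let $\pi_\lambda$ be an optimal solution.

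It remains to find a short list of vectors $\lambda$, one of which tracks the partial sums of an optimal ranking $\pi^*$. Let $L=\lceil17/\sqrt\varepsilon\,\rceil$. Split the positions into at most $L^2$ consecutive blocks of length at most $\lceil d/L^2\rceil$. List all vectors that are constant on blocks and whose entries are multiples of $B/L$ in $[-B,B]$. There are at most $(2L+1)^{L^2}$ of them.

Consider the listed vector $\lambda$ that rounds, on each block, the value of $C_k$ under $\pi^*$ at the block's first position. Let $B_j$ be the sum of $|\mu_i|$ over the features that $\pi^*$ places in block $j$. The error $|C_k-\lambda_k|$ is at most $B/L$ at the first position of block $j$. It is at most $B_j+B/L$ at the other positions, of which there are at most $d/L^2$. Therefore

$$
\frac1d\sum_k(C_k-\lambda_k)^2\le\frac2{L^2}\sum_jB_j^2+\frac{2B^2}{L^2}\le\frac{4B^2}{L^2}\le\varepsilon\,\mathrm{OPT}.
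$$

By (4),

$$
\mathrm{PGI}^2(x,\pi_\lambda)\ge F(\pi_\lambda,\lambda)\ge F(\pi^*,\lambda)\ge(1-\varepsilon)\mathrm{OPT}.
$$

The algorithm returns the best of the rankings $\pi_\lambda$.

**Theorem 1.** *For an ensemble of depth one, independent perturbations, and $\varepsilon\in(0,1/2]$, a ranking with score at least $(1-\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ times a polynomial in the input size.*

## 4 Ranking Features for Depth-Two Ensembles

By Lemma 1, it suffices to find a set whose gap is within a constant factor of $\max_Sv(S)$.

### 4.1 Two Quadratic Subroutines

Both subroutines follow from known inequalities. Part (a) is an algorithmic form of the symmetric Grothendieck inequality with constant $\sinh(\pi/2)$; see Friedland and Lim (2020). Part (b) is due to Nesterov (1998).

**Lemma 2.** *Let $h$ be a polynomial of degree at most two on $\{0,1\}^d$, and let $h^*=\max_z|h(z)|$. Each of the following can be found in randomized polynomial time, with success probability at least $0.9$:*

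*(a) a point $z$ with $|h(z)|\ge h^*/2.31$;*

*(b) if $h(z)=\|\ell(z)\|^2$ for a given affine map $\ell$ into a Euclidean space, a point $z$ with $h(z)\ge0.636\,h^*$.*

*Proof.* Substitute $z_i=(1+y_0y_i)/2$ with $y\in\{\pm1\}^{d+1}$. Then $h=y^\top My$ for a symmetric matrix $M$ with entries of size $O(h^*)$. Two semidefinite programs give a positive semidefinite $X$ with unit diagonal that maximizes $|\langle M,X\rangle|$. This maximum is at least $h^*$.

A *rounding* of $X$ is the sign vector $y$ of a centered Gaussian vector with covariance $X$. It satisfies $\mathbb E[y_iy_j]=\Phi_{ij}$, where $\Phi_{ij}=\frac2\pi\arcsin X_{ij}$.

(a) Let $y^{(k)}$ be the coordinatewise product of $k$ independent roundings, so that $\mathbb E[y^{(k)}_iy^{(k)}_j]=\Phi_{ij}^k$. Expanding $X_{ij}=\sin(\pi\Phi_{ij}/2)$ in its power series gives

$$
h^*\le|\langle M,X\rangle|\le\sum_{k\text{ odd}}\frac{(\pi/2)^k}{k!}\,\mathbb E\big|h(y^{(k)})\big|.
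$$

The coefficients sum to $\sinh(\pi/2)<2.302$. Drawing $k$ proportionally to them gives $\mathbb E|h(y^{(k)})|\ge h^*/\sinh(\pi/2)$.

(b) Write $\ell(z)=w_0+\sum_{i\ge1}y_0y_iw_i$, and take $M$ to be the Gram matrix of $w_0,\dots,w_d$. For positive semidefinite $M$, Nesterov's inequality states that a rounding satisfies $\mathbb E[y^\top My]\ge\frac2\pi\langle M,X\rangle$. This is at least $0.6366\,h^*$.

Finite precision and truncation of $k$ change these expectations by an arbitrarily small constant fraction of $h^*$. Since $|h|\le h^*$, each trial reaches the stated bound with probability bounded below by a positive constant. We return the best of a constant number of trials. ∎

### 4.2 Splitting the Gap

For $D=2$, the sum (1) consists of terms $g_i$ and $g_{ij}=g_{ji}$. We apply the decomposition of Hoeffding (1948) to each of them. Put

$$
a_i=\mathbb E g_i,\qquad \alpha_i=g_i-a_i,\qquad b_{ij}=\mathbb Eg_{ij},
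$$
$$
\beta_{ij}=\mathbb E[g_{ij}\mid\delta_i]-b_{ij},\qquad \gamma_{ij}=g_{ij}-b_{ij}-\beta_{ij}-\beta_{ji}.
$$

Define

$$
q(z)=\sum_ia_iz_i+\sum_{i<j}b_{ij}z_iz_j,\qquad \ell_i(z)=\alpha_i+\sum_{j\ne i}z_j\beta_{ij}.
$$

Then $G(z)=q(z)+\sum_iz_i\ell_i(z)+\sum_{i<j}z_iz_j\gamma_{ij}$.

For fixed $z$, the term $q(z)$ is a constant and $\ell_i(z)$ is a centered function of $\delta_i$. The term $\gamma_{ij}$ is centered in each of $\delta_i$ and $\delta_j$. By independence, all these terms are pairwise orthogonal. Hence, for $z\in\{0,1\}^d$,

$$
v(z)=q(z)^2+\sum_iz_i\|\ell_i(z)\|^2+\sum_{i<j}z_iz_j\|\gamma_{ij}\|^2. \tag{5}
$$

Let $\ell=(\ell_1,\dots,\ell_d)$, with $\|\ell(z)\|^2=\sum_i\|\ell_i(z)\|^2$. This is an affine map into a Euclidean space of polynomial dimension. Let $\Gamma=\sum_{i<j}\|\gamma_{ij}\|^2$. Dropping the multipliers in (5) gives

$$
\max_Sv(S)\le\max_zq(z)^2+\max_z\|\ell(z)\|^2+\Gamma. \tag{6}
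$$

Lemma 2 applies to the first two terms. However, a set with large $\|\ell(z)\|$ need not have a large gap, because the multipliers $z_i$ in (5) may vanish exactly where $\|\ell_i(z)\|$ is large. We repair this by moving the set a quarter of the way towards the all-ones vector $\mathbf 1$.

**Algorithm 1** (ranking for an ensemble of depth two).

1. Apply Lemma 2(a) to $q$, obtaining $S_1$.
2. Apply Lemma 2(b) to $\|\ell\|^2$, obtaining $z'$. Put $\bar z=\frac34z'+\frac14\mathbf 1$.
3. Round the coordinates of $\bar z$ one at a time without decreasing $V$, obtaining $S_2$.
4. Let $S$ be the set with the largest gap among $S_1$, $S_2$ and $[d]$.
5. Return the ranking that Lemma 1 builds from $S$.

Step 3 is possible because $V$ is affine in each coordinate. Assume that both calls to Lemma 2 succeed, and let $w=v(S)$. We bound the three terms of (6).

*First term.* By (5), $q(S_1)^2\le w$. Hence $\max q^2\le2.31^2\,w<5.34\,w$.

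*Second term.* Let $Z\in\{0,1\}^d$ have independent coordinates with mean $\bar z$. The map $\ell_i$ does not involve the $i$-th coordinate, so $Z_i$ is independent of $\ell_i(Z)$. Using (5), convexity, and $\bar z_i\ge1/4$, we get

$$
w\ge V(\bar z)\ge\sum_i\bar z_i\,\mathbb E_Z\|\ell_i(Z)\|^2\ge\tfrac14\|\ell(\bar z)\|^2.
$$

Also $\|\ell(\mathbf 1)\|^2\le v([d])\le w$. Since $\ell$ is affine, $\ell(z')=\frac13\big(4\ell(\bar z)-\ell(\mathbf 1)\big)$. Therefore

$$
\|\ell(z')\|\le\tfrac13\big(8\sqrt w+\sqrt w\big)=3\sqrt w.
$$

It follows that $\max\|\ell\|^2\le9w/0.636<14.16\,w$.

*Third term.* By (5), $\Gamma\le v([d])\le w$.

Altogether, $\mathrm{OPT}\le\max_{S'}v(S')\le21\,w$. Lemma 1 now gives the following.

**Theorem 2.** *For an ensemble of depth two and independent perturbations, Algorithm 1 runs in polynomial time and, with probability at least $0.8$, returns a ranking with*
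$$
\mathrm{PGI}^2(x,\pi)\ge\max\Big\{\frac1{378},\frac{d-7}{189\,d}\Big\}\,\mathrm{OPT}.
$$

Scores can be compared exactly, so repetition makes the failure probability exponentially small. We have not tried to optimize the constants.

## 5 Hardness of Approximating PGI²

Let $p$ be a nonzero multilinear polynomial in $N$ variables, of constant degree $D$, with $m$ monomials and no constant term. Let $p^*$ be the maximum of $|p|$ on $\{\pm1\}^N$. By multilinearity, it is also the maximum on $[-1,1]^N$. Every coefficient of $p$ is the average over $\{\pm1\}^N$ of $p$ times a monomial, so its absolute value is at most $p^*$. We build an ensemble of depth $D$ whose $\mathrm{OPT}$ reveals $p^*$.

**The Construction.** Fix $\varepsilon\in(0,1)$ and let $K=\lceil4^Dm^2/\varepsilon\rceil$. Take $d=2NK^2$ features. Of these, $2NK$ are indexed by $(c,i,\pm)$ with $c\in[K]$ and $i\in[N]$. The others are unused.

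Let $x=0$ and $\delta_j\sim\mathcal N(0,1)$. Let $\xi_j$ indicate that feature $j$ is negative. Then $\xi_j=0$ if $j$ is not perturbed, and $\xi_j$ is a fair bit if it is. Define

$$
f=\sum_{c=1}^Kp\Big(\big(2\xi_{c,i,+}-2\xi_{c,i,-}\big)_{i\in[N]}\Big).
$$

After expansion, $f$ is an ensemble of depth $D$ and polynomial size, and $f(x)=0$.

For a set $S$, let $y^c_i=[(c,i,+)\in S]-[(c,i,-)\in S]$. By multilinearity and independence, $\mathbb E\,G(S)=\sum_cp(y^c)$. The $K$ summands of $f$ are independent, and each is at most $2^Dmp^*$ in absolute value. So for every $S$,

$$
v(S)\le(Kp^*)^2+K4^Dm^2(p^*)^2\le(1+\varepsilon)(Kp^*)^2.
$$

Conversely, choose $S$ so that all $y^c$ equal the same maximizer of $|p|$. Then $v(S)\ge(Kp^*)^2$. Rank $S$ first and the unused features next. At least $d-2NK\ge(1-\varepsilon)d$ prefixes then have gap $v(S)$. Hence

$$
(1-\varepsilon)(Kp^*)^2\le\mathrm{OPT}\le(1+\varepsilon)(Kp^*)^2. \tag{7}
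$$

The score of any ranking can be computed exactly by the algorithm of Gajewski et al. (2025). By (7), a ranking of ratio $\rho$ therefore determines $p^*$ up to a factor of $\sqrt{\rho(1+\varepsilon)/(1-\varepsilon)}$.

**Depth Two.** Briët, Regev and Saket (2017) proved that, for positive semidefinite $M$, it is NP-hard to approximate $\max_{y\in\{\pm1\}^N}y^\top My$ within any constant factor below $\pi/2$. Take $p(y,y')=y^\top My'$. By the Cauchy–Schwarz inequality, $p^*$ equals this maximum. So every ratio $\rho<\pi^2/4$ is NP-hard to achieve.

**Depth Three.** Consider systems of $m'$ equations $y_ay_by_c=\pm1$, each in three distinct variables. Håstad (2001) proved that for every $\eta>0$, it is NP-hard to distinguish the following two cases:

- some assignment satisfies a $1-\eta$ fraction of the equations;
- no assignment satisfies more than a $1/2+\eta$ fraction.

Let $p(y)$ be the number of satisfied equations minus the number of violated ones. This is an odd cubic polynomial, so $p^*=\max p$. We have $p^*\ge(1-2\eta)m'$ in the first case and $p^*\le2\eta m'$ in the second. As $\eta$ is arbitrary, no constant ratio can be achieved.

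**Theorem 3.** *Let $x=0$ and let all perturbations be $\mathcal N(0,1)$. For ensembles of depth two, finding a ranking of ratio $\rho$ is NP-hard for every constant $\rho<\pi^2/4$. For ensembles of depth three, it is NP-hard for every constant $\rho$.*

The same reductions exclude randomized polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 6 The Greedy PG² Ranking in the Worst Case

Rename the features so that the greedy order is $1,\dots,d$, with ties broken arbitrarily. Put

$$
u_k=v([k]),\qquad U=\sum_{k=1}^du_k,\qquad A=U/d.
$$

Thus $A$ is the greedy score. The greedy rule says that

$$
v([k-1]\cup\{i\})\le u_k\qquad\text{for all }i\ge k. \tag{8}
$$

All examples below use $x=0$ and standard Gaussian noise.

### 6.1 Depth One

**Lower Bound.** Let $r=\lfloor d^{1/3}\rfloor$ and $f=2\xi_1-\sum_{i=2}^{r+1}\xi_i$, with $\xi_i$ as in Section 5. (In this example, indices refer to the original features.) In (3) we have $\mu_1=s_1=1$, while $\mu_i=-1/2$ and $s_i=1/4$ for $2\le i\le r+1$. The other features are unused.

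The greedy rule takes feature 1 first, with gap $2$. Adding a negative feature would now lower the gap by $1/2$, so all unused features come next. The last $r$ prefixes have gap at most $2+r^2$. Hence $A\le2+r^3/d\le3$.

Ranking the negative features first and the unused ones next scores at least $(1-r/d)\,r^2/4=\Omega(d^{2/3})$.

**Upper Bound.** As in Section 3, $u_k=C_k^2+W_k$. Let $\Delta_k=u_k-u_{k-1}$ and $\varphi_i(c)=2c\mu_i+\mu_i^2+s_i$. Then (8) reads

$$
\Delta_k=\varphi_k(C_{k-1})\ge\varphi_i(C_{k-1})\qquad\text{for all }i\ge k. \tag{9}
$$

In particular, $\mu_i^2+s_i\le u_1$ for all $i$. Let $R_k=\min_{t\le k}\Delta_t$. A *run* is a maximal interval of features whose means are all nonnegative or all negative. We use two facts.

**(F1)** *If $\Delta_k<0$, then $\mu_k,\dots,\mu_d$ are all strictly positive or all strictly negative.* Otherwise some $i\ge k$ has $C_{k-1}\mu_i\ge0$, and (9) gives $\Delta_k\ge0$.

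**(F2)** *If $j$ begins a run, then $\Delta_j=R_j$.* This is clear for $j=1$. Otherwise, let $t$ lie in the preceding run. Then $\mu_j(C_{j-1}-C_{t-1})\le0$, so
$$
\Delta_t\ge\varphi_j(C_{t-1})\ge\varphi_j(C_{j-1})=\Delta_j.
$$
Induction, applied to the first element of the preceding run, covers all earlier $t$.

**Lemma 3.** *If $N$ features have $\mu_i\ge a>0$, then $U=\Omega(N^3a^2)$. The same holds if $N$ features have $\mu_i\le-a$.*

*Proof.* Negating $f$ does not change $v$, so it suffices to prove the first claim. For $1\le N<6$ it follows from $U\ge u_1\ge a^2$. Otherwise put $\tau=\lfloor N/6\rfloor$, and suppose for a contradiction that $U<\tau^3a^2/16$.

Let $k_1<\dots<k_N$ be the features in question. By averaging, there are indices $m_1\in(\tau,2\tau]$, $m_2\in(3\tau,4\tau]$ and $m_3\in(5\tau,6\tau]$ such that

$$
C_{k_m}^2\le u_{k_m}\le U/\tau<(\tau a/4)^2\qquad\text{for }m\in\{m_1,m_2,m_3\}. \tag{10}
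$$

Let $e_m=C_{k_m}-C_{k_{m+1}-1}$ be the descent of the partial sums between two consecutive features of this list. Then $C_{k_{m+1}}-C_{k_m}\ge a-e_m$. Summing and using (10), we get

$$
\sum_{m=m_1}^{m_2-1}e_m\ge\frac{\tau a}2,\qquad\sum_{m=m_2}^{m_3-1}e_m\ge\frac{\tau a}2. \tag{11}
$$

By the second inequality, some feature after $k_{m_2}$ has a negative mean. Feature $k_{m_3}$ has a positive mean. So (F1) gives $R_{k_{m_2}}\ge0$.

We claim that every descent lowers the running minimum:

$$
R_{k_{m+1}}\le R_{k_m}-2ae_m. \tag{12}
$$

This is trivial if $e_m\le0$. If $e_m>0$, let $j$ be the first feature after $k_m$ with a negative mean. Then $j<k_{m+1}$, feature $j$ begins a run, and $C_{j-1}\ge C_{k_m}$. The function $\varphi_{k_{m+1}}$ has slope at least $2a$. Using (9) and then (F2),

$$
\Delta_{k_{m+1}}\le\varphi_{k_{m+1}}(C_{j-1})-2ae_m\le\Delta_j-2ae_m\le R_{k_m}-2ae_m.
$$

This proves (12).

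Summing (12) over $m_1\le m<m_2$ and using (11) gives $R_{k_{m_1}}\ge\tau a^2$. Therefore

$$
u_{k_{m_1}}=\sum_{t\le k_{m_1}}\Delta_t\ge\tau^2a^2,
$$

which contradicts (10). ∎

**Lemma 4.** *$u_1=O(A)$.*

*Proof.* Since $U\ge u_1$, we may assume $d\ge8$. Let $h=\lfloor d/2\rfloor$. If $\Delta_k\ge0$ for all $k\le h$, then $U\ge hu_1$. Otherwise, by (F1), the means $\mu_{h+1},\dots,\mu_d$ have the same sign. Let $b=|\mu_j|$ be the smallest of their absolute values.

Suppose $b\le\sqrt{u_1}/d$. For $k\le h$, (8) and (3) give

$$
\sqrt{u_k}\ge\sqrt{(C_{k-1}+\mu_j)^2+W_{k-1}}\ge\sqrt{u_{k-1}}-b.
$$

Hence $u_k\ge u_1/4$ for all $1\le k\le h$, and $U\ge hu_1/4$.

Suppose instead $b>\sqrt{u_1}/d$. The sequence $C_{h+1},\dots,C_d$ is monotone with steps of size at least $b$. At most $d/8+1\le d/4$ of its terms have absolute value below $bd/16$. So at least $d/4$ terms satisfy $u_k\ge C_k^2\ge u_1/256$. ∎

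By Lemmas 3 and 4, the $N$-th largest positive mean is $O\big(\sqrt A\cdot\min\{1,\sqrt{d/N^3}\}\big)$. The same bound holds for the absolute values of the negative means. Summing separately over $N\le d^{1/3}$ and $N>d^{1/3}$ gives

$$
\sum_i|\mu_i|=O(d^{1/3}\sqrt A).
$$

For the variances, let $r=\lceil\sqrt d\,\rceil$. Each of the last $r$ prefixes has gap at least $W_{d-r+1}$, and each $s_i$ is at most $u_1$. Hence $W_d\le U/r+ru_1=O(\sqrt d\,A)$.

By (3), $\mathrm{OPT}\le\max_Sv(S)=O(d^{2/3}A)$.

### 6.2 Depth Two

**Upper Bound.** By (8), $\|g_i\|\le\sqrt{u_1}$ for all $i$. For $k<i$, (1) gives

$$
g_{ki}=G([k]\cup\{i\})-G([k])-G([k-1]\cup\{i\})+G([k-1]).
$$

So (8) implies $\|g_{ki}\|\le\sqrt{u_{k+1}}+2\sqrt{u_k}+\sqrt{u_{k-1}}$. Summing over all terms of (1) and applying the Cauchy–Schwarz inequality,

$$
\|G(S)\|\le5d\sum_k\sqrt{u_k}\le5d^2\sqrt A\qquad\text{for every }S.
$$

Thus $\mathrm{OPT}\le25d^4A$.

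**Lower Bound.** Let $p$ be a multilinear polynomial of degree $D$ on $\{0,1\}^d$ with $p(\emptyset)=0$. Substitute for $z_i$ the sum of the two indicators "feature $i$ is below $-\eta$" and "feature $i$ is at least $\eta$". Expanding gives an ensemble of depth $D$.

As $\eta\to0$, a perturbed feature leaves $[-\eta,\eta)$ with probability tending to one. Hence $v(S)\to p(S)^2$ for every $S$. It therefore suffices to give a polynomial for which the greedy choices on $p^2$ are strict and poor.

Put $t_{0,0}=0$. For $k\ge1$, put $t_{k,k}=2$ and $t_{k,i}=(-1)^k$ for $i>k$. Let $c_{k,i}=t_{k,i}-t_{k-1,k-1}$ for $1\le k\le i$, and define

$$
p(z)=\sum_ic_{1,i}z_i+\sum_{k<i}(c_{k+1,i}-c_{k,i})z_kz_i.
$$

By telescoping, $p([k-1]\cup\{i\})-p([k-1])=c_{k,i}$ for $i\ge k$. Induction on $k$ then gives $p([k-1]\cup\{i\})=t_{k,i}$. So the greedy rule strictly prefers the order $1,\dots,d$, and its score is $4$.

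All coefficients of $p$ are at most $6$ in absolute value. For odd $k$ and $i$ with $3\le k<i$, the coefficient of $z_kz_i$ equals $2$. On the set of odd features, $p$ therefore takes the value $d^2/4-O(d)$. By Lemma 1, $\mathrm{OPT}=\Omega(d^4)$ for small enough $\eta$.

### 6.3 Depth Three

For $d\ge4$ and a parameter $M>0$, apply the same substitution to

$$
p(z)=4z_1+3z_2+2z_3+z_4+M(z_1-z_2)z_3z_4.
$$

The cubic term vanishes on every set $[k-1]\cup\{i\}$. So the greedy rule takes $1,2,3,4$ in this order, and its score is at most $100$. A ranking that starts with $1,3,4$ scores at least $(M+7)^2/d$. Since $M$ is arbitrary, the ratio is unbounded.

**Theorem 4.** *Over ensembles with $d$ features and independent perturbations, the worst-case ratio of the greedy $\mathrm{PG}^2$ ranking is $\Theta(d^{2/3})$ at depth one and $\Theta(d^4)$ at depth two. At depth three or more, it is unbounded for every $d\ge4$. The lower bounds hold for standard Gaussian perturbations, and all bounds hold for every tie-breaking rule.*

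For comparison, at constant depth $D$ a uniformly random ranking has expected score $\Omega(\mathrm{OPT}/d^D)$. To see this, fix $t\in[1/4,3/4]$ and let

$$
\chi_T(z)=\prod_{i\in T}\frac{z_i-t}{\sqrt{t(1-t)}}.
$$

By (1), $G(z)=\sum_{|T|\le D}\chi_T(z)\hat g_T$ for some random variables $\hat g_T$. The $\chi_T$ are orthonormal under independent bits of mean $t$, so $V(t\mathbf 1)=\sum_T\|\hat g_T\|^2$. Since $\chi_T^2\le3^{|T|}$, the Cauchy–Schwarz inequality gives $v(S)=O(d^D)\,V(t\mathbf 1)$ for every $S$. The claim follows from (2) with $P=\emptyset$ and $P'=[d]$.

## 7 Conclusion

PGI² can be evaluated exactly at every depth, but its approximability changes twice as the depth grows. Under independent perturbations, depth one admits an approximation scheme and depth two admits a randomized constant-factor approximation. Unless $\mathrm P=\mathrm{NP}$, there is no approximation scheme at depth two and no constant-factor approximation at depth three. The greedy ranking has no constant guarantee at any depth.

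Two questions remain open. We do not know whether exact optimization at depth one is NP-hard. We also do not know the best ratio at depth two, which our results place between $\pi^2/4$ and $378$.
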